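# Near-linear Time Additive Approximation of the Variance of Angles: A Short Proof by Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variance of angles is an outlier score for high-dimensional data whose direct evaluation takes cubic time. Pham and Pagh (KDD '12) showed that it can be approximated for all points in near-linear time, using random projections and AMS Sketches on product domains. We give a short, self-contained proof of their theorem that needs one identity and one tail bound. Given $n\ge 3$ distinct points in $\mathbf R^d$, we compute for every point unbiased estimates of the variance of its angles and of their first two moments. With probability at least $1-\delta$, all estimates have additive error at most $\varepsilon$. The algorithm parallelizes, and it runs in $O(\varepsilon^{-2}nd\log(n/\delta))$ time with unit-cost real arithmetic. Its simplest form also counts square roots, inverse cosines and random indices as unit-cost operations. A variant with the same guarantees uses only arithmetic, comparisons and Gaussian samples, as the original algorithm does.

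**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data mining

**General Terms:** Algorithms, Theory

**Keywords:** outlier detection, variance of angles, random sampling

## 1. INTRODUCTION

Fraudulent payments, network attacks and faulty sensors can often be found by looking for records that do not resemble the rest of the data. When records have many attributes, their pairwise distances tend to be alike, and scores based on distance lose contrast. Kriegel et al. [14] suggested looking at directions instead. A point inside a cluster sees other points all around it, whereas an outlier sees them within a narrow cone. A small variance of the angles at a point therefore marks it as a likely outlier. Evaluating all these angles for $n$ points in $\mathbf R^d$ takes $O(dn^3)$ time.

Pham and Pagh [18] reduced this to near-linear time with their algorithm FastVOA. Their main result, established in their Sections 3.4 and 4, is as follows. FastVOA is built on unbiased estimators of the first two moments of the angles, and it approximates the variance within additive error $O(\varepsilon)$ in time

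$$O\big(tn(d+\log n+s_1s_2)\big),\qquad t=O(\varepsilon^{-2}\log n),\quad s_1=O(\varepsilon^{-2}),\quad s_2=O(\log(1/\delta)). \tag{1}$$

Its $t$ random projections fail with probability $O(1/n)$, and its sketches fail with probability at most $\delta$ per point. The projections can be processed in parallel. For constant $\varepsilon$ and inverse-polynomial $\delta$, the time is $O(n\log n\,(d+\log n))$.

In this paper, we prove this result by sampling two angles per point in each round. Half of their squared difference is a bounded random variable whose mean is exactly the desired variance, so it only remains to average. Over $n\ge3$ distinct points and with unit-cost real arithmetic, we obtain additive error $\varepsilon$ for all points with probability $1-\delta$ in $O(\varepsilon^{-2}nd\log(n/\delta))$ time (Theorem 2). The proof uses no sorting, sketches or medians, and it takes no lemma from [18] or elsewhere on trust.

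Section 2 discusses earlier work. Section 3 states the theorem and describes the algorithm, and Section 4 bounds its error. Section 5 shows that the operations used by FastVOA suffice to carry out the same proof. Section 6 compares the two results, and Section 7 concludes.

## 2. RELATED WORK

Classical outlier scores measure the distance from a point to its neighbors [13] or the density around it [4]. The angle-based score of Kriegel et al. [14] is a variance of cosines weighted by distances. Pham and Pagh [18] introduced the unweighted variance of angles studied here. They estimate it by combining random hyperplanes [7, 5] with AMS Sketches [1] on product domains [11, 3]. Theirs is the only earlier proof of a near-linear time guarantee for this score that we know of.

Sampling is a familiar device in outlier detection. Sugiyama and Borgwardt [20] analyze it for distance-based scores. Computing the angle-based score against a random subset of the data is described by Emmott et al. [6] and implemented in the package abodOutlier [12]. Closest to our approach, Pham [17] replaces the variance of angles by a related score, the $L_1$-depth, and estimates that score by sampling.

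The statistical ideas we use are classical. The unbiased variance kernel $(x-y)^2/2$ belongs to the theory of U-statistics of Halmos [8] and Hoeffding [9]. Averaging a kernel over a sample of tuples gives the incomplete U-statistics of Blom [2]; see Pitcan [19, Section 5.2] for their analysis by Hoeffding's inequality [10]. Peel et al. [16] and Nguyen [15, Section 2.3] estimate the variance of a bounded kernel from the squared difference of two of its values, just as we do for angles. None of these tools is ours. Our contribution is the observation that they prove the whole theorem of [18], with a smaller time bound and in the same model of computation.

## 3. ALGORITHM DESCRIPTION

### 3.1 Angle-based outlier detection

Throughout, $S$ is a set of $n\ge3$ distinct points in $\mathbf R^d$. For distinct $a,p,b\in S$, the angle at $p$ is

$$\Theta_{apb}=\arccos\frac{(a-p)\cdot(b-p)}{\|a-p\|\,\|b-p\|}\in[0,\pi]. \tag{2}$$

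**Definition 1** ([18]). *For $p\in S$, let $\{a,b\}$ be a uniformly random pair of distinct points of $S\setminus\{p\}$. The moments and the variance of angles at $p$ are*

$$MOA_1(p)=\mathbf E[\Theta_{apb}],\qquad MOA_2(p)=\mathbf E[\Theta_{apb}^2],\qquad VOA(p)=MOA_2(p)-MOA_1(p)^2 .$$

As in [18], arithmetic operations and comparisons on real numbers have unit cost, and the constant $\pi$ is available. We consider two choices of further unit-cost operations.

- The *angle model* allows square roots, inverse cosines and drawing a uniformly random index.
- The *projection model* allows only drawing a sample from $\mathbf N(0,1)$. FastVOA uses all the operations of this model.

### 3.2 Technical Overview

There are many angles at a point, but each is bounded and each costs only $O(d)$ time to compute. For an additive guarantee, a few of them suffice. We prove the following form of the result of [18].

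**Theorem 2.** *Let $S\subset\mathbf R^d$ consist of $n\ge3$ distinct points, and let $0<\varepsilon,\delta<1$. In both the angle model and the projection model, there is a randomized algorithm that, given $S$ and an integer*

$$t\ \ge\ 2\pi^4\varepsilon^{-2}\ln(6n/\delta),$$

*returns estimates $F_1(p)$, $F_2(p)$, $V(p)$ of $MOA_1(p)$, $MOA_2(p)$, $VOA(p)$ for every $p\in S$, with the following properties.*

*(a) Every estimate is unbiased.*

*(b) With probability at least $1-\delta$, all $3n$ estimates have additive error at most $\varepsilon$.*

*(c) The worst-case running time is $O(tnd)$, which is $O(\varepsilon^{-2}nd\log(n/\delta))$ for the smallest admissible $t$. On $P\le t$ processors with shared memory and concurrent reads, it is $O(tnd/P+\log P)$.*

We work in the angle model until Section 5.

### 3.3 Approximate ABOD

#### 3.3.1 Moment and Variance Estimators

Fix $p\in S$. Draw two independent, uniformly random pairs $\{a,b\}$ and $\{a',b'\}$ from $S\setminus\{p\}$. The two pairs may overlap or coincide. Write $\Theta=\Theta_{apb}$ and $\Theta'=\Theta_{a'pb'}$, and set

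$$Y_1=\Theta,\qquad Y_2=\Theta^2,\qquad Y_3=\tfrac12(\Theta-\Theta')^2. \tag{3}$$

By definition, $\mathbf E[Y_1]=MOA_1(p)$ and $\mathbf E[Y_2]=MOA_2(p)$. Since $\Theta$ and $\Theta'$ are independent and identically distributed,

$$\mathbf E[Y_3]=\tfrac12\mathbf E[\Theta^2]-\mathbf E[\Theta]\,\mathbf E[\Theta']+\tfrac12\mathbf E[\Theta'^2]=VOA(p). \tag{4}$$

We let $F_1(p)$, $F_2(p)$ and $V(p)$ be the averages of $Y_1$, $Y_2$ and $Y_3$ over $t$ independent rounds. This proves Theorem 2(a).

#### 3.3.2 Algorithm

Algorithm 1 computes these averages for all points.

**Algorithm 1** SampleVOA$(S,t)$

```
1: F1, F2, V ← arrays of n zeros
2: for i = 1 → t do
3:     for each p in S do
4:         draw two independent uniform pairs from S \ {p}
5:         compute Y1, Y2, Y3 by (2) and (3)
6:         add Y1 to F1[p], Y2 to F2[p], Y3 to V[p]
7: return F1/t, F2/t, V/t
```

#### 3.3.3 Computational Complexity and Parallelization

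A pair is drawn in constant time by choosing $a$ among the $n-1$ points other than $p$, and then $b$ among the remaining $n-2$. Line 5 takes $O(d)$ time. Hence one round takes $O(nd)$ time, and the algorithm takes $O(tnd)$ time.

With $P\le t$ processors, each runs at most $\lceil t/P\rceil$ rounds on its own arrays. The arrays are then added along a binary tree. The $k$th level from the leaves involves $O(nP/2^k)$ additions, which the processors share in $O(n/2^k+1)$ time. Merging thus takes $O(n+\log P)$ time. As $n\le tnd/P$, this proves Theorem 2(c).

## 4. ERROR ANALYSIS

We need a weak form of Hoeffding's inequality [10], and we include its standard proof.

**Lemma 3.** *Let $Z_1,\dots,Z_t$ be independent random variables, each with mean $\mu$ and with values in an interval of length $L>0$. For every $\varepsilon>0$,*

$$\Pr\Big[\,\Big|\frac1t\sum_{i=1}^t Z_i-\mu\Big|>\varepsilon\Big]\le 2e^{-t\varepsilon^2/(2L^2)} .$$

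*Proof.* Put $W_i=(Z_i-\mu)/L\in[-1,1]$ and $\lambda=\varepsilon/L$. Convexity gives $e^{\lambda W_i}\le\cosh\lambda+W_i\sinh\lambda$. Since $\mathbf E[W_i]=0$, we get $\mathbf E[e^{\lambda W_i}]\le\cosh\lambda\le e^{\lambda^2/2}$, where the last step compares power series using $(2k)!\ge2^kk!$. By Markov's inequality and independence,

$$\Pr\Big[\sum_i W_i>t\lambda\Big]\le e^{-t\lambda^2}\prod_i\mathbf E[e^{\lambda W_i}]\le e^{-t\lambda^2/2}.$$

The same bound holds for $-W_i$. ∎

*Proof of Theorem 2(b).* The variables in (3) lie in $[0,\pi^2]$. Each estimate is therefore an average to which Lemma 3 applies with $L=\pi^2$, and by part (a) its mean is the quantity being estimated. By the union bound, some estimate errs by more than $\varepsilon$ with probability at most

$$3n\cdot2e^{-t\varepsilon^2/(2\pi^4)}\le\delta .\qquad ∎$$

This completes the proof in the angle model.

## 5. A VARIANT USING RANDOM PROJECTIONS

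The proof above uses only four properties of the algorithm. The rounds are independent, and each takes $O(nd)$ time. Each $Y_j$ has the correct mean, and each lies in an interval of length $\pi^2$. In particular, different points need not use independent samples. We now reimplement lines 4 and 5 in the projection model, keeping these properties and using fresh randomness in every round.

**Drawing the pairs.** Give each point an independent $\mathbf N(0,1)$ key, and find the three smallest keys in $O(n)$ time. For each $p$, these identify the two points of $S\setminus\{p\}$ with the smallest keys. By symmetry, those two points form a uniformly random pair. A second set of keys gives an independent second pair.

**Estimating the angles.** We use the following fact of Goemans and Williamson [7].

**Lemma 4.** *Let $r\in\mathbf R^d$ have independent $\mathbf N(0,1)$ coordinates. For distinct $a,p,b\in S$, put $X^r_{apb}=\pi$ if $(a-p)\cdot r$ and $(b-p)\cdot r$ have opposite signs, and $X^r_{apb}=0$ otherwise. Then $\mathbf E[X^r_{apb}]=\Theta_{apb}$.*

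*Proof.* If $a-p$ and $b-p$ are parallel, the signs almost surely agree when $\Theta_{apb}=0$ and almost surely differ when $\Theta_{apb}=\pi$. Otherwise, the projection of $r$ onto the plane they span has a uniformly random direction. The directions that make the two dot products positive form two half circles, offset by $\Theta_{apb}$. Their symmetric difference has length $2\Theta_{apb}$ out of $2\pi$. ∎

In each round, draw two such vectors $r$ and $s$, independently of each other and of the keys. Multiplying the outcomes of independent projections estimates a squared angle, as in the second moment estimator of [18]. Accordingly, we replace (3) by

$$Y_1=X^r_{apb},\qquad Y_2=X^r_{apb}X^s_{apb},\qquad Y_3=\tfrac12\big(X^r_{apb}-X^r_{a'pb'}\big)\big(X^s_{apb}-X^s_{a'pb'}\big).$$

Condition on the two pairs. By Lemma 4 and the independence of $r$ and $s$, the conditional means are $\Theta$, $\Theta^2$ and $\frac12(\Theta-\Theta')^2$. The unconditional means are therefore those of (3). Moreover, $Y_1,Y_2\in[0,\pi^2]$ and $Y_3\in[-\pi^2/2,\pi^2/2]$, and a round takes $O(nd)$ time. All four properties hold, which proves Theorem 2 in the projection model. ∎

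## 6. COMPARISON WITH FASTVOA

We compare proved guarantees only, and report no experiments.

**Accuracy and time.** The analysis in [18] asks for $t>16\pi^4\varepsilon^{-2}\ln n$ projections. Since $6n^3\le n^5$ for $n\ge3$, every such $t$ is admissible in Theorem 2 with $\delta=n^{-2}$. Our probability of failing at any point is then at most $n^{-2}$. This is within the $O(1/n)$ that [18] allows for its projections alone, a term that increasing $s_2$ does not reduce because all sketches reuse the same projections. Our running time is $O(tnd)$, which is the first term of (1). Thus Theorem 2 implies the guarantee of [18] for every $\varepsilon$ and $s_2$. It also removes the sorting and sketching terms from (1), lowering the dependence on the precision from $\varepsilon^{-4}$ to $\varepsilon^{-2}$.

**Bias.** The introduction of [18] announces an unbiased estimator of the variance, while the analysis there shows unbiasedness of the two moment estimators. For unbiased $F_1$ and $F_2$, the difference $F_2-F_1^2$ has mean $VOA(p)-\mathbf{Var}[F_1]$, so a small bias remains. By (4), our estimate $V(p)$ has none.

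**Proof.** FastVOA makes each projection account for all pairs at once. Its second moment estimator is then expressed through the Frobenius norm of an $(n-1)\times(n-1)$ matrix and a correction term. That norm must be sketched, which calls for the variance bound for sketches on product domains [11, 3]. The error is controlled in stages, by Chernoff bounds on the matrix entries, Chebyshev's inequality for the sketches and a median of means, and is finally carried through $F_2-F_1^2$. Here, identity (4) and a single application of Lemma 3 to each estimate replace all of these steps.

## 7. CONCLUSION

We have shown that the near-linear time additive approximation of the variance of angles, due to Pham and Pagh, follows from sampling two angles per point and round. With unit-cost real arithmetic, this gives unbiased estimates in $O(\varepsilon^{-2}nd\log(n/\delta))$ time, whether the angles are computed exactly or estimated by random hyperplanes. As in the original theorem, the error is additive, so the ranking of two points is guaranteed only when their scores differ by more than $2\varepsilon$.
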